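# Identification of Panel SVARs through Cross-Sectional Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a heterogeneous panel SVAR with a common rotation, dependence across units can replace external proxies, provided that different shocks have different cross-sectional correlation matrices. We determine how precisely it identifies the rotation when these matrices are unknown and unstructured. With $N$ units, $T$ periods, dependence strength $\lambda$ and contrast $d$ between the shocks, the minimax rate is
$$d^{-1}\sqrt{\lambda/(NT)}+(d^2T)^{-1}.$$
A split-sample estimator attains it with estimated heterogeneous dynamics whenever $\log N=o(T)$. Uniformly consistent estimation is thus possible exactly when $d^2T\to\infty$, even if no single correlation can be detected. The rotation of a single unit would instead require $d^2T\gg\sqrt N$. We also give confidence sets that remain valid when the contrast is weak or absent.

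## 1 Introduction

The reduced form of a structural vector autoregression (SVAR) determines the shocks only up to a rotation. Apart from economic restrictions, this rotation is usually found from *external proxies* (Mertens and Ravn, 2013), *heteroskedasticity* (Rigobon, 2003), or *non-Gaussianity* (Lanne et al., 2017). Each source can be weak in a single time series. Panels help if the units share a *common rotation*. Herwartz and Wang (2024) pool non-Gaussian residuals, and Empting et al. (2026) pool proxies under dependence across both units and periods.

For Empting et al., cross-sectional dependence is a nuisance that the bootstrap must reproduce. Their simulation design, however, has a feature with identifying content. A shock is correlated with shocks of the same type in other units, but not with shocks of other types. If demand shocks spread along different links than supply shocks, only one rotation produces this pattern.

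At the population level, this principle is known from *second-order blind source separation* (Belouchrani et al., 1997). *Independent vector analysis* applies it to a fixed number of dependent data sets, for which Anderson et al. (2014) give identification conditions and Cramér–Rao bounds. *Spatial blind source separation* admits many units but uses their known locations (Bachoc et al., 2020). High-dimensional results for related models let the number of sources grow (Auddy and Yuan, 2023; Bi et al., 2026). In econometrics, van der Sluis (2026) identifies multi-country SVARs by Kronecker structure and zero restrictions.

These results do not cover a large panel without known geography. Its unknown correlations may outnumber its observations, and its shocks must first be recovered from $N$ different VARs. This raises three questions: *(i)* when the rotation can still be learned, *(ii)* at what rate, and *(iii)* how much is owed to the rotation being common.

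**Objective.** We answer these questions with two contributions.

- We construct an estimator that needs no proxies, no ordering of the units, and no distributional shape (Theorem 2.1). No estimator has a better worst-case rate, under weak or strong dependence (Theorem 2.2). Without a common rotation, the required panel length grows by a factor of at least $\sqrt N$ (Theorem 2.3). To our knowledge, these are the first minimax rates for this problem with a growing number of units and unstructured correlations.
- We construct a test with a $\chi^2$ limit for every value of the contrast, including zero (Theorem 3.1).

Section 2 presents the model, its identification, the estimator, and the rates. Section 3 treats inference, and Section 4 concludes. The appendix contains the proofs.

**Notation.** $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Frobenius inner product and norm, and $\|\cdot\|_{\rm op}$ is the operator norm. An $NK\times NK$ matrix $V$ has $K\times K$ blocks $V_{ij}$. For orthogonal matrices, $\operatorname{dist}(U,Q)=\min_P\|U-QP\|$, where $P$ ranges over signed permutations. $Q_\theta$ is the counterclockwise rotation of the plane by $\theta$. Constants in $\lesssim$ depend only on $K$, $p$ and the fixed constants $c_0,\varrho,c_*$ below. Limits hold along every sequence of admissible models, and hence uniformly.

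## 2 Panel vector autoregression

### 2.1 Model

Following Empting et al. (2026), we omit deterministic terms and observe, for $i=1,\dots,N$ and $t=1,\dots,T$, the stationary $K$-variate processes
$$y_{it}=A_{i,1}y_{i,t-1}+\dots+A_{i,p}y_{i,t-p}+B_i^\circ Q\,\epsilon_{it}.\tag{1}$$
Here $K\ge2$ and $p$ are fixed. The unit-specific parameters are non-random and unrestricted across $i$. The structural impulse responses are $\Theta_{i,h}=\Xi_{i,h}B_i^\circ Q$, where $\Xi_{i,h}$ are the moving-average coefficients. Fix $c_0\ge2$ and $\varrho\in(0,1)$.

**Assumption 2.1 (Panel SVAR).** $Q$ is orthogonal. Each $B_i^\circ$ is lower triangular with positive diagonal, and $\|B_i^\circ\|_{\rm op},\|B_i^{\circ-1}\|_{\rm op}\le c_0$. Moreover, $\|\Xi_{i,h}\|_{\rm op}\le c_0\varrho^h$.

Stack the shocks of all units in $\epsilon_t\in\mathbb R^{NK}$, and let $\Omega=E\epsilon_t\epsilon_t'$. Let $e_{tk}=(\epsilon_{1t,k},\dots,\epsilon_{Nt,k})'$ collect the shocks of type $k$.

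**Assumption 2.2 (Two-way dependence).** The process $(\epsilon_t)$ is strictly stationary, centered and serially uncorrelated. For some $\lambda\in[1,N]$:

(i) $Ee_{tk}e_{tl}'=0$ for $k\ne l$, and $R_k=Ee_{tk}e_{tk}'$ is a correlation matrix with $\|R_k\|_{\rm op}\le\lambda$.

(ii) For all $n$, $h$ and $V$,
$$\operatorname{Var}\Big(\sum_{t=1}^n\epsilon_t'V\epsilon_{t-h}\Big)\le c_0\,n\,\lambda^\nu\|V\|^2 .$$
This holds with $\nu=2$ in general, with $\nu=1$ if $V$ is block diagonal, and with $\nu=0$ if $V$ has only one non-zero block.

Bounded $\lambda$ is weak dependence in the sense of Chudik et al. (2011), while $\lambda\asymp N$ admits strong factors. We write $\beta(g)$ for the $\beta$-mixing coefficient of the vector process $(\epsilon_t)$ at lag $g$.

**Remark 2.1.** Part (ii) is a mild fourth-moment condition. Suppose the absolute fourth-order cumulants of a centered vector $x$ with covariance $\Sigma$, summed over any three indices, are at most $\kappa$. Then
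$$\operatorname{Var}(x'Mx)\le2\|\Sigma^{1/2}M\Sigma^{1/2}\|^2+\kappa\|M\|^2.$$
Also, $\Omega_{ii}=I$ gives $\operatorname{tr}(V'\Omega V\Omega)\le\lambda^\nu\|V\|^2$ in each of the three cases. Hence (ii) holds for Gaussian shocks and, with $c_0\ge2+\kappa$, under the cumulant summability assumed by Empting et al. It also holds for $\epsilon_t=\Gamma\xi_t$ with any matrix $\Gamma$ and standardized white noise $\xi_t$ with summable cumulants.

### 2.2 Identification

The baseline shocks $\epsilon_{it}^\circ=Q\epsilon_{it}$ are determined by the reduced form. Their cross-covariances are
$$C_{ij}=E\epsilon_{it}^\circ\epsilon_{jt}^{\circ\prime}=Q\operatorname{diag}(R_{1,ij},\dots,R_{K,ij})Q',$$
so $Q$ diagonalizes all of them.

**Definition 2.1 (Contrast).** Let $\delta=\min_{k\ne l}\|R_k-R_l\|$. The model has *contrast* at least $d$ if $\delta\ge d\sqrt{\lambda N}$.

Since $\|R_k\|^2\le\lambda N$ and $\langle R_k,R_l\rangle\ge0$, we always have $d\le\sqrt2$.

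For an orthogonal $U$ with columns $U_k$, let $\Pi_U$ act on each block of a matrix by $M\mapsto\sum_k(U_k'MU_k)U_kU_k'$. This is the orthogonal projection onto blocks that are diagonal in the basis $U$.

**Lemma 2.1 (Identification).** For every orthogonal $U$,
$$\|C-\Pi_UC\|\ge\tfrac12\,\delta\operatorname{dist}(U,Q).$$

Thus second moments identify $Q$ up to order and signs if $\delta>0$. If $R_k=R_l$, rotating shocks $k$ and $l$ preserves all second moments, so the condition is also necessary. This is the usual uniqueness condition of joint diagonalization, and we need only its quantitative form.

**Remark 2.2.** The contrast stays away from zero if the shocks decay spatially at different rates, $R_{k,ij}=\rho_k^{|i-j|}$, in an ordering that need not be known. For $K=2$, it also does so if one shock has a global factor and the other is purely local. It can even do so when the correlations are only of order $N^{-1/2}$, and hence individually undetectable for $N\gg T$. The simulations of Empting et al. give all shocks the same $R_k$, which is precisely the unidentified case.

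### 2.3 Estimation

Let $w_{it}=(y_{it}',\dots,y_{i,t-p}')'$ and $S_i=Ew_{it}w_{it}'$. The vector $w_{it}$ is a block-triangular transform of $(\epsilon_{it},\dots,\epsilon_{i,t-p})$ with bounded inverse, plus an uncorrelated term. Hence there is a constant $c_*$ such that all $S_i$ have their eigenvalues in $[2/c_*,c_*/2]$.

**Algorithm 1 (Split-sample joint diagonalization).**

**Step 1.** After the first $p$ periods, choose consecutive windows $I_0,I_1,I_2$ of lengths $m,n,n$, with $m\ge n$. Separate them by gaps of $2g$ periods.

**Step 2.** On $I_0$, compute for each unit the least-squares estimates $\widehat A_i$, the Cholesky factor $\widehat B_i^\circ$ of the residual covariance, and $\widehat S_i=m^{-1}\sum_{t\in I_0}w_{it}w_{it}'$.

**Step 3.** On $I_1\cup I_2$, form $\widehat\epsilon_{it}^\circ=\widehat B_i^{\circ-1}[I:-\widehat A_i]w_{it}$. If $\widehat S_i$ has an eigenvalue outside $[1/c_*,c_*]$, set all estimates of unit $i$ to zero.

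**Step 4.** With $\widehat C_{ij}^{\,b}=n^{-1}\sum_{t\in I_b}\widehat\epsilon_{it}^\circ\widehat\epsilon_{jt}^{\circ\prime}$ for $b=1,2$, let $\widehat Q$ maximize over orthogonal $U$
$$J(U)=\langle\Pi_U\widehat C^1,\widehat C^2\rangle=\frac1{n^2}\sum_{t\in I_1}\sum_{s\in I_2}\sum_{k=1}^K\Big(\sum_{i=1}^N U_k'\widehat\epsilon_{it}^\circ\;U_k'\widehat\epsilon_{is}^\circ\Big)^2.\tag{2}$$

The algorithm uses neither $\lambda$ nor $d$, and the last expression requires no $N\times N$ matrix. Multiplying estimates from separate windows removes the bias of squared sample covariances, as in split-sample IV (Angrist and Krueger, 1995) and high-dimensional covariance tests (Li and Chen, 2012).

**Remark 2.3.** For $K=2$, put $\zeta_{it}=\widehat\epsilon_{it,1}^\circ+\mathrm i\,\widehat\epsilon_{it,2}^\circ$ and $Z_{ts}=\sum_i\zeta_{it}\zeta_{is}$. Up to a constant, $2n^2J(Q_\theta)$ equals $\sum_{t,s}\{\operatorname{Re}(e^{-2\mathrm i\theta}Z_{ts})\}^2$. The estimator therefore has the closed form
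$$\widehat Q=Q_{\widehat\theta},\qquad\widehat\theta=\tfrac14\arg\sum_{t\in I_1}\sum_{s\in I_2}Z_{ts}^2 ,$$
which is a Jacobi angle in the sense of Cardoso and Souloumiac (1996).

### 2.4 Rates of convergence

Define
$$r_n=\frac1d\sqrt{\frac{\lambda}{Nn}}+\frac1{d^2n}.$$

**Theorem 2.1 (Upper bound).** Let Assumptions 2.1 and 2.2 hold with contrast at least $d>0$. If $n\to\infty$, $g/\log(NT)\to\infty$ and $\beta(g)\to0$, then
$$\operatorname{dist}(\widehat Q,Q)=O_p(r_n).$$

With $m=n=\lfloor T/4\rfloor$ and $g=\lfloor T/20\rfloor$, the rate is $r_T$. The only restrictions on the panel dimensions are then $\log N=o(T)$ and $\beta(g)\to0$. The latter is trivial for serially independent shocks.

**Corollary 2.1 (Structural impulse responses).** Let $\Theta_h$ be the response implied by $Q$ and the cross-sectional averages of $A_i$ and $B_i^\circ$. Let $\overline\Theta_h$ be its mean-group estimate based on Algorithm 1. Under the assumptions of Theorem 2.1, for fixed $h$,
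$$\min_P\|\overline\Theta_h-\Theta_hP\|=O_p(r_n).$$
The same holds for the average response $N^{-1}\sum_i\Theta_{i,h}$ and its plug-in estimate.

The rate cannot be improved, even when the VARs are known. Let $\mathcal M(\lambda,d)$ be the set of models with $A_i=0$, $B_i^\circ=I$ and serially independent Gaussian shocks that satisfy Assumption 2.2 with contrast at least $d$.

**Theorem 2.2 (Lower bound).** There is $c>0$, depending only on $K$, such that for all $N\ge3$, $T\ge1$, $2\le\lambda\le N$ and $0<d\le1/(10K)$,
$$\inf_{\widetilde Q}\ \sup_{\mathcal M(\lambda,d)}P\big(\operatorname{dist}(\widetilde Q,Q)\ge c\min\{1,r_T\}\big)\ge\tfrac14 .$$
The infimum is over all estimators.

**Remark 2.4.** Under the stated growth conditions, the two theorems have three consequences.

- Uniformly consistent estimation is possible if and only if $d^2T\to\infty$. This boundary involves neither $N$ nor $\lambda$.
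- For fixed $\lambda$ and $d$, the rate is $(NT)^{-1/2}+T^{-1}$. The $\sqrt{NT}$ rate is therefore available if and only if $N=O(T)$. In wider panels, the rotation is estimated at rate $T$.
- The first term of $r_T$ is present even if the $R_k$ are known. The second is the price of not knowing them.

For bounded $\lambda$, the consistency boundary matches that for testing a covariance matrix in Frobenius norm (Cai and Ma, 2013). It also parallels the boundary for many weak instruments (Mikusheva and Sun, 2022). Such detection bounds do not give the rate above the boundary, where both competing laws carry a strong signal. For this we use a rotation identity for the score, given in Lemma A.2.

The next result shows what the common rotation contributes.

**Theorem 2.3 (A unit-specific rotation).** Let $K=\lambda=2$, $N\ge3$ and $0<d\le1/20$. Modify $\mathcal M(2,d)$ so that unit 1 has its own rotation $Q^{(1)}$, while all other rotations are known to equal $I$. Require also that the first row of $R_1-R_2$ has length at least $d$. Then, for an absolute constant $c>0$,
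$$\inf_{\widetilde Q}\ \sup P\left(\operatorname{dist}(\widetilde Q,Q^{(1)})\ge c\min\Big\{1,\ \frac1{d\sqrt T}+\frac{\sqrt N}{d^2T}\Big\}\right)\ge\tfrac14 .$$

Here $Q^{(1)}$ is identified in the population, since some non-zero matrix $Ey_{1t}y_{jt}'=Q^{(1)}\Omega_{1j}$ reveals one of its two columns. Yet learning it requires $d^2T\gg\sqrt N$.

**Remark 2.5.** The exclusion of cross-type correlation in Assumption 2.2(i) plays the role of proxy exogeneity, and small violations have small effects. Suppose the cross-type entries of $\Omega$ have Frobenius norm at most $\gamma\delta$, while still $\Omega_{ii}=I$ and $\|\Omega\|_{\rm op}\le\lambda$. Then Theorem 2.1 holds with $O_p(r_n+\gamma)$.

## 3 Inference under weak identification

The contrast is unknown and may be small, so inference should not rely on $\widehat Q$ being consistent. We instead test a candidate $U$. Window $I_1$ supplies weights, and window $I_2$ checks whether shocks of different types are uncorrelated under these weights. For $k<l$ and $t\in I_2$, put
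$$W_{kl,ij}=U_k'\widehat C_{ij}^1U_k-U_l'\widehat C_{ij}^1U_l,\qquad\psi_{t,kl}=\sum_{i,j}W_{kl,ij}\,(U_k'\widehat\epsilon_{it}^\circ)(U_l'\widehat\epsilon_{jt}^\circ),$$
and define
$$\mathcal S(U)=\sum_{k<l}\frac{\big(\sum_{t\in I_2}\psi_{t,kl}\big)^2}{\sum_{t\in I_2}\psi_{t,kl}^2}.$$
This studentization follows the cross U-statistics of Kim and Ramdas (2024).

**Assumption 3.1 (Conditional independence).** The parameter $\lambda$ is bounded. Given some $\sigma$-field $\mathcal G$, the vectors $e_{tk}$ are centered and independent over $(t,k)$. For every unit vector $v$,
$$E[(v'e_{tk})^2\mid\mathcal G]\ge1/c_0,\qquad E[(v'e_{tk})^4\mid\mathcal G]\le c_0 .$$

The $\sigma$-field accommodates stochastic volatility that is bounded above and away from zero.

**Theorem 3.1 (Robust inference).** Let Assumptions 2.1, 2.2 and 3.1 hold. Suppose $N,n\to\infty$, $n/m\to0$, $g/\log(NT)\to\infty$ and $\beta(g)\to0$.

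(i) For any contrast, including zero, $\mathcal S(Q)\overset{d}{\to}\chi^2_{K(K-1)/2}$.

(ii) If $K=2$, the contrast is at least $d>0$, and $|\sin4\tau|/r_n\to\infty$, then $\mathcal S(QQ_\tau)\overset{p}{\to}\infty$.

Inverting the test gives a confidence set with uniformly correct asymptotic coverage. No rate condition links $N$ and $T$ beyond those on the gap.

**Remark 3.1.** The condition $n/m\to0$ makes the VAR estimation error negligible. It may hold arbitrarily slowly, so the test detects deviations arbitrarily close to the minimax order. Like other score tests (Kleibergen, 2002), it also has a spurious zero, which lies at $\tau=\pi/4$ where the population criterion is minimal.

## 4 Conclusion

Cross-sectional dependence can identify the common rotation of a panel SVAR without proxies, even for Gaussian, homoskedastic shocks. Nothing needs to be known about its pattern, and its $N^2$ parameters add only the term $(d^2T)^{-1}$ to the optimal rate.

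The rates are worst-case and do not give sharp constants. Additional structure, such as sparsity or an exact factor model, may allow faster estimation. As with all statistical identification, labeling the shocks requires economic reasoning. We have not studied finite-sample performance.

## Appendix: Detailed proofs

Section A.1 proves Lemma 2.1 and controls the estimated covariances. Sections A.2–A.4 prove the upper bound, the lower bounds, and the inference result. We write $q_k$ for the columns of $Q$.

### A.1 Auxiliary results

**Proof of Lemma 2.1.** The matrix with entries $\pi_{kl}=(q_k'U_l)^2$ is doubly stochastic, and $U_l'C_{ij}U_l=\sum_k\pi_{kl}R_{k,ij}$. Therefore
$$\|C-\Pi_UC\|^2=\sum_k\|R_k\|^2-\sum_l\Big\|\sum_k\pi_{kl}R_k\Big\|^2=\frac12\sum_{l,k,k'}\pi_{kl}\pi_{k'l}\|R_k-R_{k'}\|^2\ge\frac{\delta^2}2\Big(K-\sum_{k,l}\pi_{kl}^2\Big).$$
By Birkhoff's theorem, $\pi$ is a convex combination of permutation matrices. Maximizing over permutations $\sigma$ gives
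$$\sum_{k,l}\pi_{kl}^2\le\max_\sigma\sum_l\pi_{\sigma(l)l}\le\max_\sigma\sum_l|q_{\sigma(l)}'U_l|=K-\tfrac12\operatorname{dist}(U,Q)^2.\qquad\square$$

**Quadratic forms.** Write $w_{it}=\sum_{h\ge0}\Psi_{ih}\epsilon_{i,t-h}$, where $\|\Psi_{ih}\|\lesssim\varrho^h$. Apply Assumption 2.2(ii) to each pair of lags and sum by Minkowski's inequality. For a window $I$ and non-random $V_{ij}$, with $\nu$ as in that assumption,
$$\operatorname{Var}\Big(\sum_{t\in I}\sum_{i,j}w_{it}'V_{ij}w_{jt}\Big)\lesssim|I|\,\lambda^\nu\sum_{i,j}\|V_{ij}\|^2.\tag{A.1}$$
The same bound holds for the truncation $\widetilde w_{it}=\sum_{h\le g}\Psi_{ih}\epsilon_{i,t-h}$. In particular, $\eta_i=\|\widehat S_i-S_i\|$ satisfies $E\eta_i^2\lesssim1/m$. From $\Omega^2\preceq\lambda\Omega$ and $\Omega_{ii}=I$, we also have
$$\sum_j\|\Omega_{ij}\|^2\le K\lambda.\tag{A.2}$$

**The estimated filters.** Step 3 has the form $\widehat\epsilon_{it}^\circ=\widehat F_iw_{it}$ with $\widehat F_i=F(\widehat S_i)$. The function $F$ is bounded. On the ball of radius $1/c_*$ around $S_i$, it has uniformly bounded first and second derivatives. With $F_i=F(S_i)$, this gives the global bounds
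$$\|\widehat F_i-F_i\|\lesssim\min(1,\eta_i),\qquad\|\widehat F_i-F_i-DF(S_i)[\widehat S_i-S_i]\|\lesssim\eta_i^2.\tag{A.3}$$
Moreover, $F_iw_{it}=F_i\widetilde w_{it}=Q\epsilon_{it}$.

**Reduction to independent windows.** On $I_1\cup I_2$, replace $w_{it}$ by $\widetilde w_{it}$. We have $\max\|w_{it}\|=O_p(NT)$ and $\max\|w_{it}-\widetilde w_{it}\|=O_p(NT\varrho^g)$. Each quantity bounded below is controlled by polynomials of fixed degree in these vectors, with polynomially many bounded coefficients. The replacement therefore changes it by $O_p((NT)^{-a})$ for every $a>0$, which is negligible throughout.

After the replacement, the three windows depend on blocks of shocks that are at least $g$ periods apart. Their joint law is within $2\beta(g)\to0$ in total variation of the product of their marginal laws. Bounds in probability may thus be proved under the product law, and the expectations in Lemma A.1 refer to it.

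Let $\widetilde S_{ij}=E\widetilde w_{it}\widetilde w_{jt}'=\sum_{h\le g}\Psi_{ih}\Omega_{ij}\Psi_{jh}'$, and let $\widehat S_{ij}^{\,b}$ be its sample analogue on $I_b$. Then $\|\widetilde S_{ij}\|\lesssim\|\Omega_{ij}\|$ and $F_i\widetilde S_{ij}F_j'=C_{ij}$. We decompose
$$\widehat C^b=C+\mathcal E+\mathcal N^b,\qquad\mathcal E_{ij}=\widehat F_i\widetilde S_{ij}\widehat F_j'-C_{ij},\qquad\mathcal N_{ij}^b=\widehat F_i(\widehat S_{ij}^{\,b}-\widetilde S_{ij})\widehat F_j'.$$

**Lemma A.1.**

(a) $E\|\mathcal E\|^2\lesssim\lambda N/m$. For non-random $V$,
$$E|\langle V,\mathcal E\rangle|\lesssim\|V\|\big(\lambda/\sqrt m+\sqrt{\lambda N}/m\big).$$

(b) $E\|\mathcal N^b\|^2\lesssim N^2/n$. If $V$ is determined by the windows before $I_b$, then, conditionally on them,
$$E\langle V,\mathcal N^b\rangle^2\lesssim\lambda^2\|V\|^2/n.$$

*Proof.* By (A.3), $\|\mathcal E_{ij}\|\lesssim\|\Omega_{ij}\|(\eta_i+\eta_j)$, so (A.2) gives the first claim. Expanding both filters by (A.3),
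$$\langle V,\mathcal E\rangle=\sum_i\langle G_i,\widehat S_i-S_i\rangle+\text{Rem}.$$
Here the $G_i$ are non-random, and
$$\|G_i\|\lesssim\sum_j(\|V_{ij}\|+\|V_{ji}\|)\|\Omega_{ij}\|,\qquad|\text{Rem}|\lesssim\sum_{i,j}\|V_{ij}\|\|\Omega_{ij}\|(\eta_i^2+\eta_j^2).$$
Cauchy–Schwarz and (A.2) yield $\sum_i\|G_i\|^2\lesssim\lambda\|V\|^2$ and $E|\text{Rem}|\lesssim\|V\|\sqrt{\lambda N}/m$. The linear term is centered. By (A.1) with $\nu=1$, its variance is $\lesssim\lambda^2\|V\|^2/m$. This proves (a).

For (b), condition on the earlier windows and use that the $\widehat F_i$ are bounded. Apply (A.1) entrywise with $\nu=0$ for the first claim, and with $\nu=2$ for the second. $\square$

### A.2 Proof of Theorem 2.1

Put $E^b=\widehat C^b-C$ and $D=C-\Pi_{\widehat Q}C$. Since $\Pi_QC=C$ and the projections are orthogonal,
$$0\le J(\widehat Q)-J(Q)=-\|D\|^2-\langle D,E^1+E^2\rangle+\langle(\Pi_{\widehat Q}-\Pi_Q)E^1,E^2\rangle .$$
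The matrix $D$ lies in the non-random space
$$\mathcal V=\Big\{\Big(\sum_kR_{k,ij}M_k\Big)_{ij}:M_1,\dots,M_K\in\mathbb R^{K\times K}\Big\},$$
whose dimension is at most $K^3$. Let $a_1$ be the norm of the projection of $E^1+E^2$ onto $\mathcal V$, and let
$$a_2=\Big\|\sum_{i,j}\operatorname{vec}(E_{ij}^1)\operatorname{vec}(E_{ij}^2)'\Big\|.$$
As a map on $K\times K$ matrices, $\Pi_U$ is Lipschitz in $U$ and invariant to signed permutations of $U$. Using Lemma 2.1,
$$\|D\|^2\lesssim\|D\|a_1+\operatorname{dist}(\widehat Q,Q)\,a_2\lesssim\|D\|(a_1+a_2/\delta).$$
A second application of that lemma gives
$$\operatorname{dist}(\widehat Q,Q)\lesssim a_1/\delta+a_2/\delta^2.\tag{A.4}$$

Apply Lemma A.1 to an orthonormal basis of $\mathcal V$. As $m\ge n$, this yields
$$a_1=O_p\big(\lambda/\sqrt n+\sqrt{\lambda N}/n\big).$$
Each entry of the matrix in $a_2$ has the form $\langle LE^1,E^2\rangle$, for a fixed linear map $L$ of norm one. Lemma A.1 bounds its three parts:
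$$\langle L\mathcal E,\mathcal E\rangle=O_p\Big(\frac{\lambda N}n\Big),\qquad\langle L\mathcal N^1,\mathcal E\rangle=O_p\Big(\frac{\lambda\sqrt{\lambda N}}n\Big),\qquad\langle L(\mathcal E+\mathcal N^1),\mathcal N^2\rangle=O_p\Big(\frac{\lambda N}n\Big).$$
Since $\lambda\le N$, we obtain $a_2=O_p(\lambda N/n)$. Inserting $\delta\ge d\sqrt{\lambda N}$ into (A.4),
$$\operatorname{dist}(\widehat Q,Q)=O_p\Big(\frac1d\sqrt{\frac\lambda{Nn}}+\frac1{dn}+\frac1{d^2n}\Big).$$
This is $O_p(r_n)$ because $d\le\sqrt2$. $\square$

**Proof of Corollary 2.1.** The trimmed estimates of $A_i$, $B_i^\circ$ and $\Xi_{i,h}B_i^\circ$ are functions of $\widehat S_i$ that satisfy (A.3). By (A.1) with $\nu=1$, their cross-sectional averages have error $O_p(\sqrt{\lambda/(Nm)}+1/m)=O_p(r_n)$. The responses are polynomials in these bounded averages and $\widehat Q$. $\square$

**Proof of Remark 2.5.** Lemma A.1 does not use that the blocks $\Omega_{ij}$ are diagonal. Keep $C$ as the same-type part of the covariance. Then $E^b$ gains a non-random term of norm at most $\gamma\delta$. This adds $O(\gamma\delta)$ to $a_1$ and $O_p(\gamma^2\delta^2+\gamma\delta\sqrt{\lambda N/n})$ to $a_2$. Now (A.4) gives $O_p(r_n+\gamma+\gamma^2)$, and the distance is bounded. $\square$

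### A.3 Proof of Theorems 2.2 and 2.3

**The construction.** Fix $s\ge1$ and $0<\rho\le1/2$, and put $\sigma^2=1-\rho^2$. Take a first group of $s$ units and a second group of $2s$ units. Let $H$ be a Haar-distributed orthogonal matrix of order $2s$, with first $s$ columns $H_1$. Given $H$, two Gaussian shocks have the correlation matrices
$$R_1=\begin{pmatrix}I&\rho H_1'\\\rho H_1&I\end{pmatrix},\qquad R_2=\begin{pmatrix}I&-\rho H_1'\\-\rho H_1&I\end{pmatrix}.$$
Their eigenvalues lie in $[1/2,3/2]$, and $\|R_1-R_2\|^2=8s\rho^2$.

Arrange the $2T$ observations of each unit in a row. The first group then forms a standard Gaussian $s\times2T$ matrix $X$, whatever the rotations. Let $\mathbf Q_\tau=I_T\otimes Q_\tau$ and $\mathbf D=I_T\otimes\operatorname{diag}(1,-1)$. For $1\le s_0\le s$, define
$$\mu_i=\rho\,\mathbf D\mathbf Q_\tau'X_i\quad(i\le s_0),\qquad\mu_i=\rho\,\mathbf DX_i\quad(i>s_0),$$
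where $X_i'$ is row $i$ of $X$. Let $Y$ have rows $Y_i'$, with $Y_i=\mu_i+\sigma\xi_i$. The $\xi_i$ and the rows $Z_j'$ of an $s\times2T$ matrix $Z$ are independent standard Gaussian vectors, independent of $(X,H)$.

Denote by $P_\tau$ the law of $\big(X,\,H\binom YZ\big)$. Conditioning the second group on the first shows that the data have this law in two cases:

- Under a common rotation $Q_\theta$, take $s_0=s$ and $\tau=2\theta$. This uses $\mathbf Q_\theta\mathbf D\mathbf Q_\theta'=\mathbf Q_{2\theta}\mathbf D$.
- If only unit 1 is rotated by $\theta$, take $s_0=1$ and $\tau=\theta$.

**Lemma A.2.** The total variation distance satisfies
$$\operatorname{TV}(P_\tau,P_0)\le|\tau|\min\Big\{\rho\sqrt{3s_0T},\ \rho^2T\sqrt{20s_0/s}\Big\}.$$

*Proof.* Averaging a test over $H$ gives a function $f(X,Y,Z)\in[0,1]$. It is invariant under orthogonal transformations of the rows of $\binom YZ$. With dots denoting derivatives in $\tau$,
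$$\frac{d}{d\tau}E_\tau f=E_\tau[f\Lambda_1],\qquad\Lambda_1=\sigma^{-2}\sum_i\dot\mu_i'(Y_i-\mu_i).$$
We have $\|\dot\mu_i\|=\|\mu_i\|=\rho\|X_i\|$ for $i\le s_0$, and $\dot\mu_i=0$ otherwise. Hence $E\Lambda_1^2=2\rho^2s_0T/\sigma^2\le3\rho^2s_0T$. This gives the first bound, which also holds for a known $H$.

For the second bound, we use invariance to replace $\Lambda_1$ by a variable with smaller variance. Fix $X$, $i$ and $j$. In the coordinates $(Y_i,Z_j)$, consider the vector field
$$v=(\dot\mu_i'Z_j)\,(Z_j,\,-Y_i).$$
It is a scalar multiple of an infinitesimal rotation of two rows, so $v\cdot\nabla f=0$ for smooth invariant $f$. Let $\phi$ be the conditional density of $(Y,Z)$. Direct calculation gives
$$\operatorname{div}v=-\dot\mu_i'Y_i,\qquad v\cdot\nabla\log\phi=\sigma^{-2}\dot\mu_i'Z_jZ_j'(\mu_i-\rho^2Y_i).$$
Integration by parts yields
$$E_\tau\Big[f\cdot\big\{\sigma^{-2}\dot\mu_i'Z_jZ_j'(\mu_i-\rho^2Y_i)-\dot\mu_i'Y_i\big\}\Big]=0.$$
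This extends to measurable $f$ by convolution with an isotropic Gaussian kernel, which preserves invariance, and dominated convergence.

Average the identity over $j$ and sum over $i$. Using $\rho^2+\sigma^2=1$, we get $E_\tau[f\Lambda_1]=E_\tau[f\Lambda_2]$, where
$$\Lambda_2=\sum_{i\le s_0}\dot\mu_i'\big(Z'Z/s-I\big)b_i,\qquad b_i=\sigma^{-2}(\mu_i-\rho^2Y_i)=\mu_i-\rho^2\xi_i/\sigma .$$
Let $G$ be the symmetric part of $\sum_{i\le s_0}b_i\dot\mu_i'$. Then $E[\Lambda_2^2\mid X,Y]=2\|G\|^2/s$.

The summands of $G$ are independent. They are also centered, because $Eb_i\dot\mu_i'=\rho^2\mathbf D\mathbf Q_\tau'\dot{\mathbf Q}_\tau\mathbf D$ is antisymmetric. Consequently,
$$E\|G\|^2\le s_0\,E\|b_1\|^2\|\dot\mu_1\|^2=s_0\rho^4\big\{2T(2T+2)+4T^2\rho^2/\sigma^2\big\}\le10\,s_0\rho^4T^2 .$$
Thus $|\frac{d}{d\tau}E_\tau f|\le\rho^2T\sqrt{20s_0/s}$. Integrating over $\tau$ completes the proof. $\square$

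**Proof of Theorem 2.2.** Choose
$$\rho=5Kd,\qquad\ell=\max\{1,\lfloor\lambda/3\rfloor\},\qquad s=\lfloor N/(3\ell)\rfloor .$$
Then $\lambda/6\le\ell\le2\lambda/3$ and $N/(6\ell)\le s\le2N/\lambda$.

Start from the $3s$ units above. Add independent Gaussian shocks of types $k=3,\dots,K$. Type $k$ has correlation $\rho(k-2)/K$ between units $j$ and $j+s$ of the second group, for $j\le s$, and no other correlation. Any two of the $K$ correlation matrices are then at squared distance at least $2s\rho^2/K^2$.

Next, replace each unit by $\ell$ identical copies, and fill the panel up to size $N$ with independent standard Gaussian units. For every $H$, we have $\|R_k\|_{\rm op}\le3\ell/2\le\lambda$ and
$$\delta^2\ge2\ell^2s\rho^2/K^2\ge\tfrac{50}{36}\,d^2\lambda N .$$
Every such model therefore belongs to $\mathcal M(\lambda,d)$.

Compare $Q=I$ with the rotation by $\theta\in(0,1/4]$ in the first two coordinates. The distance between them is at least $\theta$. The added shocks, copies and units carry no further information about $\theta$. By Lemma A.2 with $s_0=s$, the two mixtures over $H$ have total variation distance
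$$\lesssim\theta\min\big\{d\sqrt{NT/\lambda},\ d^2T\big\}\le2\theta/r_T .$$
This is at most $1/2$ when $\theta$ is a sufficiently small multiple of $\min\{1,r_T\}$. Under one of the mixtures, and hence for some $H$, any estimator then errs by at least $\theta/2$ with probability at least $1/4$. $\square$

**Proof of Theorem 2.3.** Use the same construction with $K=\lambda=2$, so that $\ell=1$ and $s\ge N/6$. The first row of $R_1-R_2$ has length $2\rho\ge d$. Lemma A.2 with $s_0=1$ bounds the total variation distance by a constant times $\theta\min\{d\sqrt T,\,d^2T/\sqrt N\}$. Conclude as before. $\square$

### A.4 Proof of Theorem 3.1

Take $U=Q$ and fix $k<l$. Write $W=W_{kl}$, $\psi_t=\psi_{t,kl}$ and
$$\Delta=R_k-R_l,\qquad\omega^2=\|\Delta\|^2+N^2/n,\qquad\psi_t^0=e_{tk}'We_{tl}.$$
Since $\lambda$ is bounded, $\|\Delta\|\lesssim\sqrt N$.

**Step 1: $\|W\|\gtrsim\omega$ with probability tending to one.** Let $W^0=n^{-1}\sum_{t\in I_1}M_t$, where $M_t=e_{tk}e_{tk}'-e_{tl}e_{tl}'$. By (A.3), $|W_{ij}-W_{ij}^0|\lesssim(\eta_i+\eta_j)\|\widehat S_{ij}^1\|$. Under the product law, therefore,
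$$E\|W-W^0\|^2\lesssim(N+N^2/n)/m=o(\omega^2).\tag{A.5}$$
It suffices to bound $\|W^0\|$ from below. Projecting on $\Delta$ and using Assumption 2.2(ii) gives
$$\|W^0\|\ge\|\Delta\|-O_p(n^{-1/2})=\|\Delta\|-o_p(\omega).$$
It remains to show $\|W^0\|^2\gtrsim N^2/n$.

Condition on $\mathcal G$ under the original law. Write $M_t=\overline M_t+\widetilde M_t$, where $\overline M_t$ is the conditional mean, and let $\overline M$ be the average of the $\overline M_t$. For a symmetric $V$, diagonalization and the fourth-moment bound give
$$E\langle V,\widetilde M_t\rangle^2\lesssim N\|V\|^2,\qquad E\|\widetilde M_t\|^2\lesssim N^2,\qquad\|\overline M_t\|^2\lesssim N.$$
Now expand
$$\|W^0\|^2=\Big\{\|\overline M\|^2+\frac2n\sum_t\langle\overline M,\widetilde M_t\rangle\Big\}+\frac1{n^2}\sum_{t\ne t'}\langle\widetilde M_t,\widetilde M_{t'}\rangle+\frac1{n^2}\sum_t\|\widetilde M_t\|^2 .$$
Completing the square bounds the braces below by $-O_p(N/n)$. The middle term has conditional mean zero and variance $\lesssim N^3/n^2$. Both errors are $o_p(N^2/n)$. For the last term,
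$$\|\widetilde M_t\|^2\ge\tfrac12\|e_{tk}\|^4-(e_{tk}'e_{tl})^2-\|\overline M_t\|^2 .$$
The two subtracted terms average to $O_p(N)$. By Chebyshev's inequality, $n^{-1}\sum_t\|e_{tk}\|^2\ge N/(2c_0)$ with probability tending to one. Jensen's inequality then makes the last term $\gtrsim N^2/n$.

**Step 2: the estimated filters are negligible.** Under the product law, $\psi_t-\psi_t^0=\sum_{i,j}\widetilde w_{it}'V_{ij}\widetilde w_{jt}$, where
$$V_{ij}=W_{ij}\big(\widehat F_i'q_kq_l'\widehat F_j-F_i'q_kq_l'F_j\big).$$
By (A.3),
$$\sum_{i,j}\|V_{ij}\|^2\lesssim\|W-W^0\|^2+\sum_{i,j}(W_{ij}^0)^2(\eta_i^2+\eta_j^2)=o_p(\omega^2).$$
The last step uses (A.5), the independence of $W^0$ and the $\eta_i$, and $E\|W^0\|^2\lesssim\omega^2$.

Given the first two windows, $\psi_t-\psi_t^0$ has mean $\mu=\sum_{i,j}W_{ij}\,q_k'\mathcal E_{ij}q_l$. Split $W$ into $\Delta$ and the parts arising from $\mathcal E$ and $\mathcal N^1$. Lemma A.1 gives
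$$\mu=O_p\Big(\frac{\|\Delta\|}{\sqrt m}+\frac Nm+\sqrt{\frac N{mn}}\Big)=O_p\Big(\frac\omega{\sqrt m}\Big)=o_p\Big(\frac\omega{\sqrt n}\Big).$$
Apply (A.1) conditionally, both to the whole window and to single dates. This yields
$$\sum_{t\in I_2}(\psi_t-\psi_t^0)=o_p(\sqrt n\,\omega),\qquad\sum_{t\in I_2}(\psi_t-\psi_t^0)^2=o_p(n\omega^2).\tag{A.6}$$

**Step 3: the limit law.** Under the original law, condition on $\mathcal G$ and on all shocks before $I_2$. The vectors $(e_{tk}'W_{kl}e_{tl})_{k<l}$ are then centered and independent over $t\in I_2$. Their components are uncorrelated, because in two distinct pairs some shock type occurs exactly once.

By Assumption 3.1, component $(k,l)$ has variance at least $\|W_{kl}\|^2/c_0^2$ and fourth moment at most $c_0^2\|W_{kl}\|^4$. Lyapunov's theorem and Chebyshev's inequality show that the self-normalized sums converge jointly to independent standard normal variables. By Step 1 and (A.6), replacing $\psi_t^0$ with $\psi_t$ does not change this limit. This proves (i).

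**Step 4: power.** Let $K=2$, $\Delta=R_1-R_2$ and $U=QQ_\tau$. Then
$$U_1'C_{ij}U_1-U_2'C_{ij}U_2=\Delta_{ij}\cos2\tau,\qquad U_1'C_{ij}U_2=-\tfrac12\Delta_{ij}\sin2\tau .$$
Lemma A.1 gives $\|W\|=O_p(\omega)$. It also shows that the mean of $\psi_t$, given the first two windows, is
$$\mu=-\tfrac14\|\Delta\|^2\sin4\tau+O_p(\omega/\sqrt n).$$
By (A.1),
$$n^{-1}\sum_t\psi_t=\mu+O_p(\omega/\sqrt n),\qquad n^{-1}\sum_t\psi_t^2=O_p(\mu^2+\omega^2).$$
Finally, $\omega/(\sqrt n\,\|\Delta\|^2)\le r_n$, so the hypothesis implies $\sqrt n|\mu|/\omega\overset{p}{\to}\infty$. Hence
$$\mathcal S(U)^{-1}=O_p\Big(\frac1n+\frac{\omega^2}{n\mu^2}\Big)\overset{p}{\to}0,$$
which proves (ii). $\square$
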